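# Linear Recurrent Models for High-Confidence Classification: State Dimension and Sample Complexity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear recurrent models, which include selective state-space layers, weighted automata and tensor trains, are universal once their state is large enough. This paper determines what a state of given dimension achieves on a basic statistical task: telling two i.i.d. sources apart. We allow arbitrary input- and time-dependent transitions and unlimited precision, with a linear readout. For every fixed dimension $d\ge2$, the sequence length needed for square loss $\delta$ is
$$\Theta\big(\log^2(1/\delta)\,\log^{(d-1)}(1/\delta)\big),$$
where $\log^{(j)}$ is the $j$-fold logarithm. The length is $\Theta(1/\delta)$ for $d=1$, and $\Theta(\log(1/\delta)+\log^2(1/\delta)/d)$ once $d$ exceeds a constant multiple of $\log^*(1/\delta)$. These rates hold for every pair of distinct sources with finite $\chi^2$-divergences. In particular, exponentially small loss requires dimension linear in the length. The lower bounds extend to quantum memory and to multi-pass streaming.

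## 1. Introduction

Linear recurrences are a common building block of sequence models. They appear as selective state-space layers [11], as weighted automata and second-order linear RNNs [22], and as tensor-train classifiers [21, 24]. In each case a state of dimension $d$ is updated by an affine map that depends on the current input. With a linear readout, such models are universal approximators as $d$ grows [19]. Universality does not say what a given $d$ can achieve, even when the task is to decide which of two distributions generated $n$ independent observations. For this task the Bayes predictor has exponentially small square loss, while the sample mean, which uses $d=1$, has loss of order $1/n$.

One approach to lower bounds is to count the bits in the state. It gives strong results for copying and recall [2, 13]. It requires bounded precision, however, and for testing two coins $\log_2(n+1)$ bits already hold a sufficient statistic.

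A second approach is to cut the sequence in two and study the rank of the resulting matrix [9, 15]. Under a product distribution this is essentially sharp, because low-rank approximations at the separate cuts can be merged at the cost of a factor $\sqrt n$ in norm [21]. Classification data follow a mixture of product distributions, and there the method cannot rule out exponential decay. For any given cut, the likelihood ratio test on the longer side has rank one across the cut and exponentially small loss. An obstruction has to involve many cuts at once.

The closest earlier results concern machines with finitely many states; see the survey [3]. With bounded likelihood ratios, time-invariant machines have positive limiting error [12], whereas time-varying machines with three or four states can drive the error to zero [10, 16]. Tay, Tsitsiklis and Win [25] proved that with two states the error is subexponential, and at least $\exp(-n^{1/2+o(1)})$ when the Kullback–Leibler divergences are finite. They asked whether a larger memory permits exponential decay. Work on the coin problem [6, 23] treats a different regime, with small bias and constant error. All these arguments use nonnegative transitions between finitely many states, and some of their conclusions fail for quantum memory [1]. For real or quantum states of fixed dimension, we know of no earlier result deciding whether exponential decay is possible.

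**Our work.** We answer this question in the negative. For linear recurrences we find the sample complexity up to constant factors for every fixed dimension, and for every dimension above a $\log^*$ threshold (Theorem 2.2). From $d=2$ on, each additional coordinate replaces the overhead over $\log^2(1/\delta)$ by its logarithm. The dependence on the strength of the signal is also tight.

The lower bounds replace the random state by a deterministic object: the least risk of a readout, viewed as a function of the prior odds. A state of dimension $d$ makes this function a sum of at most $d+1$ simple terms. One observation changes it appreciably only near $d+1$ points, which bounds the growth of the area under its negative logarithm. An induction on the number of terms then gives the exact iterated logarithm. Matching predictors are built from nested products. Table 1 gives the resulting rates.

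| Work | Memory | Least loss at length $n$ |
|---|---|---|
| [12] | finitely many states, time-invariant | positive limit (bounded likelihood ratios) |
| [25] | two states | at least $\exp(-n^{1/2+o(1)})$ |
| Our work | real, $d=1$ | $\Theta(1/n)$ |
| Our work | real, $d=2$ | $\exp(-\Theta(n^{1/3}))$ |
| Our work | real, fixed $d\ge3$ | $\exp(-\Theta(\sqrt{n/\log^{(d-2)}n}))$ |
| Our work | real or quantum, $C\log^*n\le d\le n$ | $\exp(-\Theta(\sqrt{dn}))$ |

*Table 1. Comparison of results for a fixed pair of sources. For finite-state and quantum machines the loss is the error probability.*

**Organization.** Section 2 sets up the model and states the main theorem. Section 3 derives the deterministic dynamics of the risk. Section 4 constructs the predictors, and Section 5 proves the lower bounds. Section 6 treats other models of memory, and Section 7 discusses related techniques and remaining questions. Lemmas are proved in Appendix B.

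**Notation.** Logarithms are natural. We write $\log^{(0)}x=x$ and $\log^{(j+1)}x=\log\log^{(j)}x$, and $\log^*x$ is the least $j$ with $\log^{(j)}x\le1$. Also $x_+=\max(x,0)$ and $L=\log(1/\delta)$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ is equality up to such constants.

## 2. Linear Recurrent Classifiers

### 2.1. The Model and its Sample Complexity

Observations $x_1,\dots,x_n$ are drawn independently from $P_0$ or from $P_1$, and $\mathbb E_i$ denotes expectation under $P_i$. A *predictor of dimension $d$ and length $n$* is a function $f$ computed by
$$h_t=A_t(x_t)h_{t-1}+B_t(x_t),\qquad f=\theta^\top h_n+\theta_0 .$$
Here $h_0,\theta\in\mathbb R^d$ and $\theta_0\in\mathbb R$ are fixed, and $A_t,B_t$ are arbitrary measurable maps into $\mathbb R^{d\times d}$ and $\mathbb R^d$. The risk is
$$\mathcal R(f)=\mathbb E_0f^2+\mathbb E_1(1-f)^2 .$$
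Let $N_d(\delta)$ be the least length at which some predictor of dimension $d$ has risk at most $\delta$. The predictor may depend on $P_0,P_1$ and $\delta$, so lower bounds apply however the model is trained.

A tensor train of rank $d$ is such a predictor with $B_t=0$. Conversely, every predictor is a tensor train of rank at most $d+1$. The acceptance probability of a randomized $m$-state machine is a predictor of dimension $m-1$, and its risk is at most the sum of the machine's two error probabilities.

### 2.2. Assumption and Main Result

Let $\pi_0,\pi_1$ be densities of $P_0,P_1$, and put
$$\chi=\max_{i\in\{0,1\}}\int\frac{(\pi_1-\pi_0)^2}{\pi_i},\qquad \Delta=\int\frac{(\pi_1-\pi_0)^2}{\pi_0+\pi_1}\le\min(\chi,2).$$

**Assumption 2.1 (Finite divergence).** $P_0$ and $P_1$ are distinct and mutually absolutely continuous, with $\chi\le\kappa$ and $\chi\le\kappa\Delta$.

Every pair of distinct distributions with $\chi<\infty$ satisfies this for some $\kappa$. An absolute constant $\kappa$ serves for all the pairs $\mathrm{Bernoulli}(1/2\pm\epsilon)$ and $\mathcal N(\pm\epsilon,1)$ with $0<\epsilon\le1/4$. The assumption is in force throughout.

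**Theorem 2.2 (Sample complexity).** The following hold for all sufficiently small $\delta$.

1. $N_1(\delta)\asymp 1/(\chi\delta)$.
2. For every fixed $d\ge2$, $\;N_d(\delta)\asymp \chi^{-1}L^2\log^{(d-2)}L$.
3. For every $d$, $\;N_d(\delta)\ge c\,\chi^{-1}(L+L^2/d)$. If $d\ge C\log^*L$, then $N_d(\delta)\asymp\chi^{-1}(L+L^2/d)$.

The constants and the threshold on $\delta$ depend only on $\kappa$ in parts 1 and 3, and only on $\kappa$ and $d$ in part 2.

## 3. Deterministic Dynamics for the Risk

Fix a predictor of finite risk. Let $V_t$ be the space of affine functions of $h_t$ that are square integrable under both distributions. We regard its elements as functions of $x_1,\dots,x_t$, modulo null sets. For $\lambda>0$ define
$$K_t(\lambda)=\min_{g\in V_t}\big\{\mathbb E_1(1-g)^2+\lambda\,\mathbb E_0g^2\big\}.$$

**Lemma 3.1 (Spectral form).** For each $t$ there are at most $d+1$ pairs $p_i,q_i>0$, with $\sum_ip_i=\sum_iq_i=1$, such that
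$$K_t(\lambda)=\sum_i\frac{\lambda p_iq_i}{q_i+\lambda p_i}.\tag{3.1}$$

We group the observations into batches of size $k=\lceil1/\chi\rceil$. Let $\Lambda=dP_1^{\otimes k}/dP_0^{\otimes k}$ be the likelihood ratio of one batch, and set
$$\sigma(u)=\mathbb E_1\frac{u}{u+\Lambda},\qquad\Gamma=e(1+\kappa).$$

**Lemma 3.2 (One batch).** The function $\sigma$ is differentiable, nondecreasing and concave on $(0,\infty)$, and
$$\max\Big\{\frac u{u+\Gamma},\frac u{1+\Gamma u}\Big\}\le\sigma(u)\le\min(1,u).\tag{3.2}$$

A *profile* is a nonzero function of the form
$$\varphi(z)=\beta+\alpha e^z+\sum_i\min(q_i,p_ie^z),\qquad z\in\mathbb R,$$
with $\alpha,\beta\ge0$ and finitely many pairs $p_i,q_i>0$. The pair $(p_i,q_i)$ is an *atom*, located at $z_i=\log(q_i/p_i)$. Atoms at the same location are merged. The *height* of $\varphi$ is $H=-\log\varphi$. Its slope lies in $[-1,0]$, so the difference of two heights is 1-Lipschitz. Define
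$$S\varphi(z)=\beta+\alpha e^z+\sum_iq_i\,\sigma(e^{z-z_i}).$$

By (3.2), applying $S$ divides the term of atom $i$ by at most $1+\Gamma e^{-|z-z_i|}$. Write $\operatorname{dist}_\varphi(z)$ for the distance from $z$ to the nearest atom. Then
$$\varphi(z)\ge S\varphi(z)\ge\frac{\varphi(z)}{1+\Gamma e^{-\operatorname{dist}_\varphi(z)}}.\tag{3.3}$$
Consequently, if $\varphi'\ge S\varphi$ on an interval $I$ and $\varphi$ has at most $j$ atoms, their heights satisfy
$$H'-H\le\Gamma e^{-\operatorname{dist}_\varphi}\le\Gamma\ \text{ on }I,\qquad\int_I(H'-H)_+\le2\Gamma j.\tag{3.4}$$

**Theorem 3.3 (Lifted dynamics).** For every predictor $f$ of dimension $d$, length $n$ and finite risk, there are profiles $\varphi_0,\dots,\varphi_M$, with $M\le n\chi+1$, such that
$$\varphi_0(z)=\min(1,e^z),\qquad\varphi_{t+1}\ge S\varphi_t,\qquad\varphi_M(0)\le2\mathcal R(f).$$
Each has $\alpha=\beta=0$ and at most $d+1$ atoms, with $\sum_ip_i=\sum_iq_i=1$.

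*Proof.* Pad the recurrence with identity steps to length $kM$, where $M=\lceil n/k\rceil$. Take $g\in V_{t+k}$ and fix the last batch $x$. Since $h_{t+k}$ is then affine in $h_t$, the section $g_x$ is affine in $h_t$. By Fubini's theorem it lies in $V_t$ for almost every $x$. Therefore
$$\mathbb E_1(1-g)^2+\lambda\mathbb E_0g^2=\int\Big[\mathbb E_1(1-g_x)^2+\frac\lambda{\Lambda(x)}\mathbb E_0g_x^2\Big]dP_1^{\otimes k}(x)\ge\mathbb E_1K_t(\lambda/\Lambda).$$
Thus $K_{t+k}(\lambda)\ge\mathbb E_1K_t(\lambda/\Lambda)$.

Let $\varphi_t(z)=\sum_i\min(q_i,p_ie^z)$, using the pairs of $K_{kt}$. From (3.1),
$$K_{kt}(e^z)\le\varphi_t(z)\le2K_{kt}(e^z),\qquad\mathbb E_1K_{kt}(e^z/\Lambda)=S\varphi_t(z).$$
This gives $\varphi_{t+1}\ge S\varphi_t$. Finally, $V_0$ consists of the constants, and $f\in V_{kM}$ gives $K_{kM}(1)\le\mathcal R(f)$. ∎

## 4. Predictors via Nested Products

Call $f$ an *$(a,b)$-predictor* if $\mathbb E_0f^2\le e^{-a}$ and $\mathbb E_1(1-f)^2\le e^{-b}$. Let $n_d(a,b)$ be the least length at which one of dimension $d$ exists for both orderings of the two sources. Replacing $f$ by $1-f$ shows that
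$$n_d(a,b)=n_d(b,a).\tag{4.1}$$

**Lemma 4.1 (Dimension one).** There is a predictor of the form $\sum_tB(x_t)$ with risk at most $1/(n\Delta)$. Moreover, $n_1(a,b)\le8a^2e^b/\Delta$ for $a,b\ge1$.

**Lemma 4.2 (Products).** For every integer $N\ge1$ and $b\ge\log N+2$,
$$n_{d+1}\big(N(a-1),\,b-\log N-2\big)\le N\,n_d(a,b).$$

**Lemma 4.3 (Majority).** For every integer $m\ge1$, $\;n_{4m+2}(m,m)\le Cm/\Delta$.

A product multiplies one exponent and barely reduces the other. We alternate products with the exchange (4.1).

**Theorem 4.4 (Achievability).** The upper bounds in Theorem 2.2 hold.

*Proof.* Recall that $1/\Delta\le\kappa/\chi$. Part 1 follows from Lemma 4.1. For the other parts it suffices to bound $n_d(L+1,L+1)$.

*Step 1: fixed dimension.* We show by induction on $d\ge2$ that there are constants $C_d,b_d$ with
$$n_d(a,b)\le\frac{C_d}\Delta\,ab\log^{(d-2)}b\qquad\text{whenever }b_d\le b\le a\le e^b.\tag{4.2}$$
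Take $2\le a'\le a$ and $N=\lceil a/(a'-1)\rceil\le4a/a'$. For large $b$ we have $b+\log N+2\le3b$. Lemma 4.2 and (4.1) then give
$$n_d(a,b)\le\frac{4a}{a'}\,n_{d-1}(3b,a').$$
For $d=2$, choose $a'=2$. Lemma 4.1 bounds the right side by $Cab^2/\Delta$. For $d\ge3$, choose $a'=\log(3b)$. The induction hypothesis bounds it by $12C_{d-1}ab\log^{(d-2)}(3b)/\Delta$. This proves (4.2) and part 2.

*Step 2: large dimension.* Let $m\ge100$, and let $N$ be an integer with $1\le N\le e^{\sqrt m}$. Apply Lemma 4.2, then (4.1), then Lemma 4.2 again. This gives
$$n_{d'+2}(m',m')\le N^2n_{d'}(m,m),\qquad m'=N(m-\sqrt m-3).\tag{4.3}$$

Start from Lemma 4.3 with $m=\min(\lfloor d/10\rfloor,\lceil L\rceil+1)$. This uses at most $d/2$ dimensions, and $m\ge100$ when $C$ and $L$ are large. If $m\ge L+1$ we are done. Otherwise iterate (4.3) with $N=\lfloor e^{\sqrt m}\rfloor$. In the last round, take instead the least $N$ with $m'\ge L+1$, so that $m'\le2(L+1)$.

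Two full rounds take $m$ beyond $e^m$. Hence there are $O(\log^*L)$ rounds, and they use at most $d/2$ further dimensions. Each round multiplies the ratio of the length to $m^2$ by $(1-(\sqrt m+3)/m)^{-2}$. The product of these factors is bounded, since $m$ at least doubles in each full round. The initial ratio is at most $C/(d\Delta)$, so the final length is at most $CL^2/(d\Delta)$. ∎

## 5. Sample Complexity Lower Bounds

From now on only Theorem 3.3 and the properties of $\sigma$ in Lemma 3.2 are used. We write $H_t=-\log\varphi_t$.

### 5.1. Analysis for All Dimensions

**Theorem 5.1 (Area bound).** Let $f$ have dimension $d$ and length $n$, and put $\bar M=n\chi+1$. Then
$$\mathcal R(f)\ge\tfrac12\exp\Big(-\min\Big\{\Gamma\bar M,\ \sqrt{2\Gamma(d+1)\bar M}\Big\}\Big).$$
If $d=1$, then also $\mathcal R(f)\ge1/(2+4\Gamma\bar M)$.

*Proof.* Use the profiles of Theorem 3.3. By (3.4), $H_M(0)\le\Gamma M$ and $\int(H_M-H_0)_+\le2\Gamma(d+1)M$. The function $H_M-H_0$ is 1-Lipschitz and equals $H_M(0)\ge0$ at the origin. So the integral is at least $H_M(0)^2$, which proves the first claim.

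Now let $d=1$ and $\delta_t=\varphi_t(0)=\sum_i\min(p_i,q_i)$. Suppose $\delta_t<1/2$. Then one atom has $q_i\ge1/2$ and $p_i\le\delta_t$, and the other has $p_i\ge1/2$ and $q_i\le\delta_t$. Thus $e^{-\operatorname{dist}_{\varphi_t}(0)}\le2\delta_t$. This inequality is trivial when $\delta_t\ge1/2$. By (3.3), $1/\delta_{t+1}\le1/\delta_t+2\Gamma$, and $\delta_0=1$. ∎

### 5.2. Analysis for Fixed Dimension

The area bound allows a constant gain of area in each step. We now show that a fixed number of atoms cannot sustain that rate.

A *run of order $j$ and radius $R$ at $x$* is a sequence of profiles $\varphi_0,\dots,\varphi_n$ such that:

- each of $\varphi_0,\dots,\varphi_{n-1}$ has at most $j$ atoms in $[x-2R,x+2R]$;
- $\varphi_{t+1}\ge S\varphi_t$ on $[x-R,x+R]$;
- the *gain* $H_n(x)-H_0(x)$ is at least $2R$.

Three operations will be used.

*Rescaling.* Suppose only that $\varphi_{t+1}\ge e^{-\eta_t}S\varphi_t$, but that the gain is at least $2R+\sum_t\eta_t$. Multiplying $\varphi_t$ by $\exp(\eta_0+\dots+\eta_{t-1})$ gives a run.

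*Localization.* For an interval $J$, form $\varphi^J$ by replacing each atom left of $J$ by the term $q_i$, and each atom right of $J$ by the term $p_ie^z$. Then $\varphi^J\ge\varphi$, with equality on $J$. At points whose distance from the complement of $J$ is at least $r>0$, (3.2) gives
$$S\varphi\ge S\varphi^J/(1+\Gamma e^{-r}).\tag{5.1}$$

*Reflection.* The map $\varphi(z)\mapsto e^z\varphi(-z)$ exchanges $p_i$ with $q_i$ and $\alpha$ with $\beta$. It replaces $\sigma(u)$ by $u\sigma(1/u)$, which again has the properties in Lemma 3.2.

**Lemma 5.2 (One atom).** Let $\varphi,\varphi'$ be profiles with at most one atom each, and suppose $\varphi'\ge S\varphi$ on $[-R,R]$. For large $R$,
$$\int_{-R}^R\Big(1-\frac{|z|}R\Big)^2\log\frac{\varphi(z)}{\varphi'(z)}\,dz\le\frac CR,$$
where $C$ and the threshold on $R$ depend only on $\Gamma$.

**Theorem 5.3 (Length of a run).** For each $j\ge1$ there are $c_j\in(0,1]$ and $R_j$, depending only on $j$ and $\Gamma$, such that every run of order $j$ and radius $R\ge R_j$ has
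$$n\ge c_jR^2\log^{(j-1)}R .$$

The proof divides the region between $H_0$ and $H_n$ into tiles whose side is of order $\log R$. A tile that never holds all $j$ atoms is expensive by induction. When all $j$ atoms are together, we subtract the part of the profile that is affine in $e^z$. Their progress then appears as a run of order $j-1$ a short distance away.

*Proof of Theorem 5.3.* Take $x=0$ and $R$ large. We may assume $n\le R^3$. Delete the last profile, which costs at most $\Gamma$ in gain. Then localize to $[-2R,2R]$ and rescale, which costs at most $n\Gamma e^{-R}\le1$ by (5.1). After renaming, every profile has at most $j$ atoms in total, and the Lipschitz property gives
$$\varphi_{t+1}\ge S\varphi_t,\qquad H_n-H_0\ge R/2\qquad\text{on }[-R,R].\tag{5.2}$$

For $j=1$, summing Lemma 5.2 over $t$ gives $R^2/3\le Cn/R$, as required.

Let $j\ge2$, and assume the theorem for $j-1$. We may assume $n\le R^2\log R$. Put
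$$w=\frac{\log R}{1000},\qquad\varepsilon=R^{-1/2}=e^{-500w},\qquad T=c_{j-1}w^2\log^{(j-2)}w\le w^3 .$$
Every run of order $j-1$ and radius $w$ has at least $T$ steps.

*Step 1: epochs.* By (3.4) and $H_n\ge H_0$,
$$\int_{-R}^R\sum_t|H_{t+1}-H_t|\le4\Gamma jn .$$
So there are $z_-\in[-R,-3R/4]$ and $z_+\in[3R/4,R]$ at each of which $\sum_t|H_{t+1}-H_t|\le16\Gamma jn/R$. Divide time greedily into intervals, called *epochs*, within which these two variations sum to at most $\varepsilon$. The number of epochs is at most
$$1+\frac{32\Gamma jn}{R\varepsilon}\le CR^{3/2}\log R .\tag{5.3}$$

Let $J=[-R/2,R/2]$. Write $\varphi_t^J=\ell_t+\mu_t$, where $\ell_t=\beta_t+\alpha_te^z$ and $\mu_t$ is the sum of the terms of the atoms in $J$. Let $\bar p_t,\bar q_t$ be the sums of $p_i,q_i$ over those atoms. Call $t$ *full* if $\varphi_t$ has $j$ atoms in $J$. In that case $\varphi_t=\varphi_t^J$.

If $s$ is full and $t$ is any time in its epoch, then for $z\in J$,
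$$\beta_s\le e^\varepsilon\big(\beta_t+e^{-R/4}\varphi_t(z)\big),\qquad\alpha_se^z\le e^\varepsilon\big(\alpha_te^z+e^{-R/4}\varphi_t(z)\big).\tag{5.4}$$
Indeed,
$$\beta_s\le\varphi_s(z_-)\le e^\varepsilon\varphi_t^J(z_-)=e^\varepsilon\big(\beta_t+e^{z_-}(\alpha_t+\bar p_t)\big),$$
and $e^{-R/2}(\alpha_t+\bar p_t)\le\varphi_t(-R/2)\le\varphi_t(z)$. The second inequality follows by reflection.

*Step 2: tiles.* A *site* is a point $x\in100w\mathbb Z\cap[-R/4,R/4]$. Let $I_x=[x-w,x+w]$ and $I_x'=[x-2w,x+2w]$. A *tile* is a pair $(x,m)$, with $x$ a site and $m\in100w\mathbb Z$, such that $H_0(x)\le m$ and $H_n(x)>m+3w$. By (5.2) there are at least $cR^2/w^2$ tiles.

Given a tile, let $t^+$ be the first time with $H_t(x)>m+3w$. The *times of the tile* are those $t<t^+$ with $H_t(x)>m$. Its *cost* is the sum, over these times, of
$$a_t(x)=\min\{1,\exp(2w-\operatorname{dist}_{\varphi_t}(x))\}.$$
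Tiles at the same site have disjoint sets of times, and $\sum_xa_t(x)\le2j$. Hence at most $2jn/T$ tiles have cost at least $T$. Call the other tiles *cheap*.

Call $t$ *essential at $x$* if $\varphi_t$ has $j$ atoms in $I_x'$ and there is no $s\le t$ with
$$S\varphi_t\ge\exp(-e^{-w})\,\varphi_s\quad\text{on }I_x.\tag{5.5}$$

We claim that every cheap tile has an essential time among its times. Suppose not, and walk backward from $v=t^+$. As long as $H_v(x)>m+\Gamma$, the time $t=v-1$ is a time of the tile, by (3.4). Move as follows.

- If $\varphi_t$ has between $1$ and $j-1$ atoms in $I_x'$, *mark* $t$ and move to $t$.
- If it has no atom in $I_x'$, move to $t$.
- If it has $j$ atoms in $I_x'$, move to a time $s$ satisfying (5.5).

In the last two cases the new position $v'$ satisfies $\varphi_v\ge\exp(-\Gamma e^{-w}a_t(x))\,\varphi_{v'}$ on $I_x$, by (3.3) and (5.5) respectively. These exponents sum to at most $\Gamma e^{-w}T\le1$ in absolute value. The walk ends at a time whose height at $x$ is at most $m+\Gamma$.

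Now list the marked profiles in increasing order of time, followed by $\varphi_{t^+}$. After rescaling they form a run of order $j-1$ and radius $w$, because $3w-\Gamma-1\ge2w$. So at least $T$ times are marked. Each has $a_t(x)=1$, which contradicts cheapness and proves the claim.

We record one consequence of the definition. If $t$ is essential at $x$, then (5.5) fails for $s=t$. Since $S\varphi_t\ge\ell_t$, we get $\mu_t\ge e^{-w}\varphi_t/2$ at some point of $I_x$. The function $\log(\mu_t/\varphi_t)$ is 1-Lipschitz, so
$$\mu_t(x)\ge e^{-3w}\varphi_t(x).\tag{5.6}$$

*Step 3: essential times force a loss of mass.* Choose one essential time from each cheap tile. These times are full, and they are distinct because the intervals $I_x'$ are disjoint. Let $s<t$ be two of them in the same epoch, with sites $x_s,x_t$. We show that
$$\bar p_t\le e^{-50w}\bar p_s\qquad\text{or}\qquad\bar q_t\le e^{-50w}\bar q_s.\tag{5.7}$$

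Suppose first that $x_s=x_t=x$. Since $s$ precedes the time $t^+$ of the tile of $t$, that tile is the higher one. Thus $H_t(x)-H_s(x)\ge97w$, and (5.6) gives
$$e^{-2w}\bar q_t\le\varphi_t(x)\le e^{-97w}\varphi_s(x)\le e^{-94w}\bar q_s .$$

Suppose next that $x_t<x_s$ and $\bar q_t>e^{-50w}\bar q_s$. On $I_{x_t}$ we have $\mu_t\ge e^{-3w}\bar q_t$ and $\mu_s\le e^{-97w}\bar q_s$. Together with (5.4), this yields
$$S\varphi_t\ge\ell_t+\frac{\mu_t}{1+\Gamma}\ge\ell_t+\mu_s\ge e^{-\varepsilon}\varphi_s-2e^{-R/4}\varphi_t .$$
As $\varphi_t\le(1+\Gamma)S\varphi_t$, it follows that $S\varphi_t\ge e^{-2\varepsilon}\varphi_s$ on $I_{x_t}$. This is impossible for an essential time. The case $x_t>x_s$ follows by reflection.

*Step 4: a loss of mass takes $T$ steps.* For $s,t$ as in Step 3, we prove $t-s\ge T$. Let $v$ be the first full time in $(s,t]$ for which (5.7) holds with $v$ in place of $t$. By reflection we may assume $\bar p_v\le e^{-50w}\bar p_s$.

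Put $\tilde\ell=(1-\varepsilon)e^{-\varepsilon}\ell_s=\tilde\beta+\tilde\alpha e^z$. For $s\le u\le v$ define the profile
$$\psi_u=\mu_u+\max(\beta_u-\tilde\beta,\varepsilon\beta_u)+\max(\alpha_u-\tilde\alpha,\varepsilon\alpha_u)\,e^z .$$
By (5.4), on $J$,
$$\psi_u\ge\varepsilon\varphi_u,\qquad0\le\psi_u-(\varphi_u-\tilde\ell)\le2e^{-R/4}\varphi_u .\tag{5.8}$$
The profiles $\psi_u$ and $\varphi_u^J$ have the same atoms, so $S\psi_u-\psi_u=S\varphi_u^J-\varphi_u^J$. For $u<v$, (5.1) and (5.8) therefore give, on $[-R/3,R/3]$,
$$\psi_{u+1}\ge S\varphi_u-\tilde\ell\ge S\psi_u-(\Gamma+2)e^{-R/6}\varphi_u\ge\exp(-e^{-R/7})\,S\psi_u .\tag{5.9}$$
The last inequality uses $\varphi_u\le(1+\Gamma)S\psi_u/\varepsilon$.

Let $y=x_s-60w$. Since $v$ is full, (5.4) also holds for the ordered pair $(v,s)$. It gives $\psi_v\le\mu_v+C\varepsilon\varphi_s$ on $J$. By (5.6),
$$\varphi_s(y)\le\varphi_s(x_s)\le e^{3w}\bar p_se^{x_s}=e^{63w}\bar p_se^y .$$
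Hence
$$\psi_v(y)\le\bar p_ve^y+C\varepsilon e^{63w}\bar p_se^y\le2e^{-50w}\bar p_se^y.\tag{5.10}$$

Let $u$ be the last time in $[s,v)$ that either equals $s$ or has $j$ atoms in $[y-2w,y+2w]$. If $u=s$, then $\psi_u(y)\ge\mu_s(y)=\bar p_se^y$. Otherwise $u$ is full and precedes $v$, so
$$\psi_u(y)\ge e^{-2w}\bar q_u\ge e^{-52w}\bar q_s\ge e^{-54w}\bar p_se^{x_s}\ge\bar p_se^y .$$
By (5.9) and (5.10), the sequence $\psi_{u+1},\dots,\psi_v$ has gain at least $50w-\Gamma-2$ at $y$. The errors in (5.9) sum to at most $ne^{-R/7}\le1$. After rescaling, the sequence is a run of order $j-1$ and radius $w$. Thus $t-s\ge v-u-1\ge T$.

*Final step.* By Step 4, the number of cheap tiles is at most the number of epochs plus $n/T$. With (5.3) and Step 2,
$$\frac{cR^2}{w^2}\le CR^{3/2}\log R+\frac{(2j+1)n}T .$$
For large $R$ the first term on the right is at most half the left side. So $n\ge cR^2\log^{(j-2)}w\ge c_jR^2\log^{(j-1)}R$. ∎

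*Proof of Theorem 2.2.* Theorem 4.4 gives the upper bounds, and Theorem 5.1 gives the lower bounds in parts 1 and 3.

For part 2, take the profiles of Theorem 3.3 for a predictor of risk at most $\delta$. Then $H_M(0)\ge L-\log2$. Let $t_0$ be the last time with $H_t(0)\le L/2$, and put $R=L/5$.

At any time $t>t_0$, some atom has $q_i\ge1/(d+1)$. For large $L$ it must have $p_i\le e^{-L/2}$, so it lies to the right of $2R$. Likewise, some atom lies to the left of $-2R$. This leaves at most $d-1$ atoms in $[-2R,2R]$. Moreover,
$$H_M(0)-H_{t_0+1}(0)\ge L/2-\log2-\Gamma\ge2R .$$
So $\varphi_{t_0+1},\dots,\varphi_M$ is a run of order $d-1$. Theorem 5.3 gives $n\chi+1\ge c_{d-1}R^2\log^{(d-2)}R$. ∎

## 6. Connections to Other Models of Memory

### 6.1. Quantum Memory

A *quantum tester of dimension $D$* starts from a fixed density matrix on $\mathbb C^D$. At time $t$ it applies a channel depending measurably on $t$ and $x_t$, and at the end it makes a binary measurement. It has no other memory. Let $N_D^Q(\delta)$ be the least length at which its two error probabilities can sum to at most $\delta$.

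Viewing a density matrix as a real vector would give a lower bound with $d=D^2-1$. The next theorem removes the square.

**Theorem 6.1 (Quantum memory).** For small $\delta$, $N_2^Q(\delta)\asymp1/(\chi\delta)$. For every fixed $D\ge3$,
$$c\,N_{D-1}(\delta)\le N_D^Q(\delta)\le C\,N_{D-2}(\delta),$$
with constants depending on $\kappa$ and $D$. Part 3 of Theorem 2.2 also holds for $N_D^Q$, with $D$ in place of $d$.

*Proof. Step 1: lower bounds.* It suffices to prove the conclusion of Theorem 3.3 with at most $D$ atoms. Let $\rho_0,\rho_1$ be the average memory states at time $t$ under the two sources. Define, with the minimum over complex matrices $G$,
$$K_t(\lambda)=\min_G\big\{\operatorname{tr}[\rho_1(I-G)^*(I-G)]+\lambda\operatorname{tr}[\rho_0G^*G]\big\}.$$

The two states have the same support, by mutual absolute continuity. Diagonalize $\rho_0^{-1/2}\rho_1\rho_0^{-1/2}$ on that support, and apply $\rho_0^{1/2}$ to its eigenvectors. After normalization this gives at most $D$ linearly independent unit vectors $v_i$ with
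$$\rho_0=\sum_ip_iv_iv_i^*,\qquad\rho_1=\sum_iq_iv_iv_i^* .$$
The objective becomes $\sum_i(q_i\|v_i-Gv_i\|^2+\lambda p_i\|Gv_i\|^2)$. The vectors $Gv_i$ can be chosen freely, so (3.1) holds.

The adjoint $\mathcal N_x$ of the channel for a batch $x$ is unital and completely positive. Every such map satisfies $\mathcal N_x(G^*G)\succeq\mathcal N_x(G)^*\mathcal N_x(G)$ [8]. Apply this to $G$ and to $I-G$. The computation in Theorem 3.3, with $\mathcal N_x(G)$ in place of $g_x$, then gives $K_{t+k}(\lambda)\ge\mathbb E_1K_t(\lambda/\Lambda)$.

Finally, the accepting operator $0\preceq\Pi\preceq I$ satisfies $\Pi^2\preceq\Pi$ and $(I-\Pi)^2\preceq I-\Pi$. So $K_n(1)$ is at most the sum of the error probabilities.

*Step 2: upper bounds.* Define $n_D^Q(a,b)$ like $n_d(a,b)$, using error probabilities. Let $f=\sum_tB(x_t)$ be as in Lemma 4.1. Following [1], rotate a qubit by the angle $\pi B(x_t)/2$ at time $t$. It accepts with probability $\sin^2(\pi f/2)$, so its errors sum to at most $(\pi/2)^2\mathcal R(f)$. Hence $n_2^Q(a,a)\le Ce^a/\Delta$.

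Now run $N$ copies of a tester in turn, and accept only if all of them accept. One extra basis vector records a rejection. This gives
$$n_{D+1}^Q(Na,\,b-\log N)\le N\,n_D^Q(a,b),$$
and in particular $n_3^Q(a,b)\le Ca^2e^b/\Delta$ for $a,b\ge1$. A counter for the outcomes of $2m$ qubit tests, each with errors at most $e^{-6}$, gives $n_{4m+2}^Q(m,m)\le Cm/\Delta$.

These are the three inequalities used in Theorem 4.4, with the base dimension raised from $1$ to $3$. That proof now applies. ∎

For two *pure* quantum states, a one-qubit memory that absorbs copies one at a time attains the optimal error, which is exponentially small [5]. Noise changes this completely.

**Corollary 6.2 (Quantum data).** Fix two distinct full-rank states of a finite-dimensional system. A tester that absorbs $n$ copies one at a time can have error $e^{-\Omega(n)}$ if and only if its memory has dimension $\Omega(n)$.

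*Proof.* By full rank, the segment joining the states can be extended slightly in both directions, to states $\Sigma_0,\Sigma_1$. Each given state is then the average of $\Sigma_x$ over a nondegenerate Bernoulli variable $x$. A tester that reads $x$ can prepare $\Sigma_x$ itself, so Theorem 6.1 gives necessity. For sufficiency, apply a fixed informative binary measurement to $\min(n,D-1)$ copies and count the outcomes. ∎

### 6.2. Multiple Passes and Tree Tensor Networks

**Corollary 6.3 (Multiple passes).** Suppose a time-varying randomized algorithm with $m$ states makes $p$ passes over the observations, and its errors sum to at most a small $\delta$. Then $n\chi\,m^{2p-1}\ge cL^2$.

*Proof.* Fix the states at the ends of the first $p-1$ passes. The probability of visiting them and accepting is computed by the tensor product of the $p$ transition matrices, which has dimension $m^p$. Summing over the $m^{p-1}$ choices gives a predictor of dimension $m^{2p-1}$ with risk at most $\delta$. Apply Theorem 2.2. ∎

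Tree tensor networks are known to be more compact than tensor trains for exact representation of generic tensors [7]. The next result gives a separation in classification risk.

**Corollary 6.4 (Trees versus trains).** Let the sources be $\mathrm{Bernoulli}(0.1)$ and $\mathrm{Bernoulli}(0.9)$, and fix $\eta>0$. For infinitely many $n$ there is a tensor network on a binary tree, with bond dimension depending only on $\eta$, whose risk no tensor train of rank below $n^{1-\eta}$ attains.

*Proof.* Take recursive majority of fan-in $2m+1$ and depth $j$, on $n=(2m+1)^j$ bits. Encoding partial counts by basis vectors gives bond dimension at most $2m+2$. The error at level $i$ satisfies $4\epsilon_{i+1}\le(4\epsilon_i)^{m+1}$, so the risk is at most $0.4^{(m+1)^j}$. By Theorem 5.1, a tensor train with this risk has rank $d$ with $d+1\ge c(m+1)^{2j}/n$. For large fixed $m$, this exceeds $n^{1-\eta}+1$ for all large $j$. ∎

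## 7. Discussions and Future Works

**Related techniques.** Passing from a random state to deterministic dynamics of its law is classical in sequential control [26]. The function $K_t$ is a quadratic $K$-functional from interpolation theory [4], and the decomposition of two density matrices in Theorem 6.1 is Matsumoto's reverse test [17]. Integrating a logarithmic error over a logarithmic scale is how Newman [20] proved his $e^{-C\sqrt n}$ lower bound for rational approximation. The area in Theorem 5.1 also generalizes the product of two error exponents that Kanoria and Montanari [14] track for binary messages. The rate of recursive majority in Corollary 6.4 appears in their paper as well. Alternating products and complements is a real-valued form of Moore–Shannon amplification [18].

**Linear versus nonlinear readout.** The linear readout is essential. One coordinate can store the log-likelihood ratio, and a logistic readout then gives the Bayes predictor. Theorem 2.2 shows that replacing this one nonlinearity by a wider state costs dimension $\Theta(n)$, if the risk is to remain exponentially small. Polynomial readouts of degree $p$ are covered by our lower bounds with dimension $\binom{d+p}p-1$, because the monomials in $h_t$ obey a linear recurrence.

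**Remaining questions.** The constants in part 2 of Theorem 2.2 depend on $d$. Our bounds therefore need not match when $d$ grows but stays below $C\log^*L$. For quantum memory of fixed dimension, the two bounds differ by one level of the iterated logarithm. We have not determined leading constants, and we have not treated dependent observations.

## Appendix A. Table of Parameters

| Notation | Definition |
|---|---|
| $d$, $D$ | dimension of a real state, of a quantum memory |
| $\delta$, $L$ | target risk, and $\log(1/\delta)$ |
| $\chi$, $\Delta$, $\kappa$ | divergences and the constant in Assumption 2.1 |
| $k$, $M$ | batch size, number of batches |
| $\Gamma$ | $e(1+\kappa)$ |
| $\varphi$, $H$ | a profile and its height $-\log\varphi$ |
| $S$, $\sigma$ | action of one batch on a profile, on an atom |
| $n_d(a,b)$ | least length of an $(a,b)$-predictor |

## Appendix B. Proofs of Lemmas

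*Proof of Lemma 3.1.* The two sources have the same null sets. So $\mathbb E_0[gg']$ and $\mathbb E_1[gg']$ are both inner products on $V_t$, which has dimension at most $d+1$. Choose a basis orthogonal for both, and expand the constant function as $1=\sum_ie_i$, keeping the nonzero components. Put $p_i=\mathbb E_0e_i^2$ and $q_i=\mathbb E_1e_i^2$. By orthogonality each family sums to one.

Components along the other basis vectors only increase the objective. So we may take $g=\sum_ig_ie_i$, for which the objective is $\sum_i[q_i(1-g_i)^2+\lambda p_ig_i^2]$. Minimizing each term gives (3.1). ∎

*Proof of Lemma 3.2.* Differentiability, monotonicity and concavity are inherited from $u/(u+\Lambda)$. A change of measure gives
$$\sigma(u)=\mathbb E_1\frac u{u+\Lambda}=\mathbb E_0\frac u{1+u/\Lambda},$$
which proves the upper bound. Both $\mathbb E_1\Lambda$ and $\mathbb E_0\Lambda^{-1}$ are at most $(1+\chi)^k\le\Gamma$. Jensen's inequality, applied to the two expressions, proves the lower bound. ∎

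*Proof of Lemma 4.1.* Let $\gamma=(\pi_1-\pi_0)/(\pi_1+\pi_0)$. Then
$$\mathbb E_1\gamma-\mathbb E_0\gamma=\mathbb E_0\gamma^2+\mathbb E_1\gamma^2=\Delta .$$
With $B=(\gamma-\mathbb E_0\gamma)/(n\Delta)$, the sum $\sum_tB(x_t)$ has means $0$ and $1$ under the two sources. Its two variances add up to at most $1/(n\Delta)$.

Next let $v=\gamma-\mathbb E_1\gamma$. Then $\mathbb E_1v=0$, $\mathbb E_0v=-\Delta$, $\mathbb E_1v^2\le\Delta$ and $\mathbb E_0v^2\le2\Delta$. Take
$$\eta=\frac{e^{-b}}{4a},\qquad n=\Big\lceil\frac a{\eta\Delta}\Big\rceil\le\frac{8a^2e^b}\Delta,\qquad f=\prod_{t=1}^n\big(1+\eta v(x_t)\big).$$
This predictor has dimension one, and
$$\mathbb E_0f^2\le(1-\eta\Delta)^n\le e^{-a},\qquad\mathbb E_1(1-f)^2\le e^{n\eta^2\Delta}-1\le\exp(e^{-b}/2)-1\le e^{-b}.$$
The same construction works with the sources exchanged. ∎

*Proof of Lemma 4.2.* Let $f$ be an $(a,b)$-predictor and $\nu=\mathbb E_1f$. Since $b\ge2$, we have $\nu\ge1-1/e$, so $\nu^{-2}\le e$. Apply $f$ to $N$ consecutive blocks, and set $F=\prod_{i=1}^N(f_i/\nu)$. Then $\mathbb E_0F^2\le e^{-N(a-1)}$ and $\mathbb E_1F=1$. Also
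$$\mathbb E_1(1-F)^2\le(1+e^{1-b})^N-1\le Ne^{2-b},$$
because $Ne^{1-b}\le1$.

To compute $F$, store $(g,gh)$, where $g$ is the product over the finished blocks and $h$ is the state of the current block. An affine update of $h$ is a linear update of $(g,gh)$. So is closing one block and starting the next. The dimension is $d+1$. ∎

*Proof of Lemma 4.3.* By Lemma 4.1 there is a $(6,6)$-predictor of dimension one and length at most $C/\Delta$. Apply it to $2m$ consecutive blocks, and put
$$F=\sum_{I\subseteq\{1,\dots,2m\},\ |I|\ge m}\ \prod_{i\in I}f_i\prod_{i\notin I}(1-f_i).$$
By independence, each term has $L^2$ norm at most $e^{-3m}2^m$ under $P_0$. So the norm of $F$ is at most $(8e^{-3})^m\le e^{-m/2}$. The function $1-F$ is the corresponding sum over $|I|<m$, and it satisfies the same bound under $P_1$.

To compute $F$, store the $2m+1$ coefficients in $\zeta$ of $\prod_i(1-f_i+f_i\zeta)$ over the finished blocks. Store also their products with the scalar state of the current block. All updates are linear, and the dimension is $4m+2$. ∎

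*Proof of Lemma 5.2.* Write $g(z)=(1-|z|/R)_+^2$. If $\varphi$ has no atom, then $\varphi'\ge\varphi$ on $[-R,R]$ and the claim is clear. Otherwise let the atom be at $z_0$, and put $r=R-|z_0|$.

If $r\le\sqrt R$, then $g(z)\le(\sqrt R+|z-z_0|)^2/R^2$, and the first inequality in (3.4) bounds the integral by $C/R$. So assume $r>\sqrt R$. Use the variable $u=e^{z-z_0}$, and multiply both profiles by a constant so that
$$\varphi(u)=\ell(u)+\min(1,u),$$
where $\ell$ is affine with nonnegative coefficients.

*Reduction to tangents.* The function $\varphi'-\ell$ is the minimum of two affine functions of $u$. Each lies above $\sigma$ on the compact interval $U$ corresponding to $[-R,R]$. Each therefore lies, on $U$, above the tangent to $\sigma$ at a point of $U$ where its excess over $\sigma$ is least. So it suffices to prove the lemma for
$$\varphi''=\ell+\min(b_1+a_1u,\ b_2+a_2u),$$
where both lines are tangents to $\sigma$, ordered so that $1\ge a_1\ge a_2\ge0$ and $0\le b_1\le b_2\le1$.

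Now $\varphi''\ge S\varphi$ everywhere. By (3.2), both tangents lie above $u-\Gamma u^2$ and above $1-\Gamma/u$. Optimizing over $u$ gives
$$b_i\ge\frac{(1-a_i)^2}{4\Gamma},\qquad a_i\ge\frac{(1-b_i)^2}{4\Gamma}.\tag{B.1}$$
Set $\xi_1=1-a_1$, $\xi_2=1-b_2$, $u_*=e^{-r/2}$, and
$$y_1=\frac{\xi_1^2}{\varphi(u_*)},\qquad y_2=\frac{\xi_2^2}{u_*\varphi(1/u_*)},\qquad\bar y_i=\min(1,y_i).$$

*The positive part.* By (3.3),
$$\Big(\log\frac\varphi{\varphi''}\Big)_+\le\min\Big\{\Gamma e^{-|z-z_0|},\ (1+\Gamma)\frac{(\varphi-\varphi'')_+}\varphi\Big\}.$$
The range $|z-z_0|>r/2$ therefore contributes at most $2\Gamma u_*$. Let $G$ be the integral of the left side over $|z-z_0|\le r/2$. We claim that
$$G\le C\big(\sqrt{\bar y_1}+\sqrt{\bar y_2}\big).\tag{B.2}$$
Since $G\le2\Gamma$, it is enough to prove this with $y_i$ in place of $\bar y_i$.

Suppose $\xi_1,\xi_2\le1/2$. Then
$$(\varphi-\varphi'')_+\le\xi_1u\,\mathbf 1\{u\le2\}+\xi_2\,\mathbf 1\{u\ge1/2\}.$$
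Recall that $\varphi$ is nondecreasing, $\varphi(u)/u$ is nonincreasing, and $\varphi\ge\min(1,u)$. Hence
$$\varphi(u)^2\ge\tfrac u2\,\varphi(u_*)\ \text{ on }[u_*,2],\qquad\varphi(u)^2\ge\tfrac u2\,u_*\varphi(1/u_*)\ \text{ on }[\tfrac12,1/u_*].$$
Integrating with $dz=du/u$ gives $G\le4(1+\Gamma)(\sqrt{y_1}+\sqrt{y_2})$.

Suppose instead that some $\xi_i>1/2$. We have $\varphi-\varphi''\le\Gamma e^{-|z-z_0|}\min(1,u)$ and $\varphi(u)\ge\min(1,u)\varphi(1)$, so $G\le C/\varphi(1)$. The value $\varphi(1)$ is at least $1$ and at least the denominator of $y_i$. Thus $1/\varphi(1)\le2\sqrt{y_i}$, which proves (B.2).

*The negative part.* Both denominators in the definition of $y_i$ are at least $u_*$. So if $\xi_i<8\Gamma u_*$, then $\sqrt{y_i}\le8\Gamma e^{-r/4}$.

If $\xi_1\ge8\Gamma u_*$, then (B.1) shows that, for both lines and all $u\le u_*$,
$$b_i+a_iu-u\ge\frac{(1-a_i)^2}{4\Gamma}-(1-a_i)u_*\ge\frac{\xi_1^2}{8\Gamma}.$$
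Hence $\log(\varphi''/\varphi)\ge c\bar y_1$ for $z\le z_0-r/2$. In the same way, if $\xi_2\ge8\Gamma u_*$, then $b_i+a_iu-1\ge u\xi_2^2/(8\Gamma)$ for $u\ge1/u_*$. Hence $\log(\varphi''/\varphi)\ge c\bar y_2$ for $z\ge z_0+r/2$.

*Conclusion.* On $|z-z_0|\le3r/4$, the weight $g$ lies between $r^2/(16R^2)$ and $4r^2/R^2$. Each bound on the negative part holds on an interval of length $r/4$ within this range. Therefore
$$\int g\log\frac\varphi{\varphi''}\le\frac{2r^2}{R^2}\sup_{y\ge0}\big(C\sqrt y-c\,ry\big)+Ce^{-r/4}\le\frac{Cr}{R^2}+Ce^{-\sqrt R/4}\le\frac CR.\qquad∎$$
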